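# Approximate Junction Dynamics of Nearly Optimal Size on Planar Street Networks of Quadratic Growth

Claude

*Autonomous unpublished manuscript*

---

**Abstract.** On a single street, trips between two activities obey one transport equation per direction. We determine, up to logarithmic factors, how many such equations, coupled by memoryless rules at the junctions, are needed on a network. The network is planar, with $n$ junctions, quadratic volume growth and street lengths in $[1,2]$. Origins and destinations are independent, travelers follow unique shortest paths, and the model must reproduce all but a small fraction of the trips up to short detours. In the worst case the answer is $n^{3/2}$, and it is attained on the square grid. If the lengths are independent random variables with uniformly bounded densities, then $n(\log n)^{O(1)}$ equations suffice with probability close to one. The classical exact model, with one class of travelers per destination, has order $n^2$ equations.

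---

## 1 Introduction

Azaïs, Marion and Patout [4] separate pedestrian and bicycle counts by trip purpose. Their method rests on *attendance functions*, which give the probability that a trip of a given type passes a given place during a given hour. On a line, they derive these functions from individual trips with independent origin and destination, and show that the flux in each direction solves a closed transport equation. They leave open the passage to two-dimensional networks, where the equations of the streets must be coupled by consistent junction dynamics.

The difficulty is memory. On a line, a traveler's position and direction determine the law of the rest of the trip. On a network with cycles, the origin matters too, since it excludes the destinations that would have been reached faster another way. Traffic models usually either discard this memory or keep all of it. Fixed turning ratios [9] need one equation per oriented street, but do not preserve trips. Source-destination models [11] and Markovian assignment [3] preserve trips by attaching an endpoint to each traveler, which takes order $n^2$ equations on a network with $n$ junctions.

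We quantify the memory that is needed, for shortest paths on planar networks of quadratic growth with street lengths in $[1,2]$. Origins and destinations are independent, as in [4]. We allow a fraction $\varepsilon$ of the trips to be wrong, and the others to make detours of relative length $\varepsilon$. For small fixed $\varepsilon$, a square grid with almost equal lengths can require order $\sqrt n$ equations per street on average, and this is the worst case up to logarithms. However, independent noise on the lengths reduces the average to a power of $\log n$, on every such network and for arbitrary spatial distributions of the two activities.

It has long been observed that shortest paths gather into corridors. Route planning algorithms take this as a hypothesis [1, 17]. In first-passage percolation on $\mathbb Z^2$ with identically distributed lengths, Dembin, Elboim and Peled [10] prove a power-law bound on the density of highways, and quantitative coalescence under an assumption on the limit shape. The absence of bigeodesics was announced in [15], and an exactly solvable model of road layout is studied in [5]. Shared corridors are not sufficient for our purpose, because a junction rule must also send each traveler out of a corridor in a direction compatible with their origin. Our main estimate controls this dependence. It requires no lattice, stationarity or limit shape, and is a smoothed analysis in the sense of [19]. We know of no earlier subquadratic upper bound or superlinear lower bound for the junction problem.

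Section 2 defines junction models, states the results and introduces a guiding example. Section 3 presents the geometric estimates. Section 4 constructs the model and proves the lower bound. The estimates of Section 3 are proved in Appendices A, B and C.

## 2 Setting of the problem

The city is a connected simple plane graph $G=(V,E)$ with $n\ge3$ vertices, or junctions. Its edges are the streets, and activities are located at the vertices. Balls $B(v,r)$ refer to the graph distance. We assume *quadratic growth*:
$$
\kappa^{-1}r^2\le |B(v,r)|\le\kappa r^2\qquad (v\in V,\ 1\le r\le \operatorname{diam}G).\tag{1}
$$
The letter $C$ denotes constants depending only on $\kappa$. Degrees are at most $\kappa$, and the diameter is of order $\sqrt n$. An *$r$-net* of a set is a maximal subset whose points are at graph distance more than $r$ from each other. By (1), a ball of radius $\rho\ge r\ge 1$ contains at most $C(\rho/r)^2$ points of an $r$-net.

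Each street has a length $w_e\in[1,2]$. We write $T$ for the resulting distance, and assume that the shortest path, or *geodesic*, $\gamma(o,d)$ between any two vertices is unique. Two geodesics that meet therefore meet along a single subpath.

### 2.1 From individual trips to junction models

A journey type is given by two probability measures $f,g$ on $V$. A traveler draws an origin $o\sim f$ and an independent destination $d\sim g$, leaves at a time with density $\sigma(t\mid o)$, and follows $\gamma(o,d)$ at speed $c$. Random speeds are handled by superposition, as in [4].

A *junction model* is a finite set of *lanes*, each attached to an oriented street, together with nonnegative coefficients. The coefficient $p(v,\ell)$ is the probability that a trip starting at $v$ enters a lane $\ell$ leaving $v$. The coefficient $P(\ell',\ell)$ is the probability of passing from $\ell'$ to a lane $\ell$ that starts where $\ell'$ ends. The remaining probability is that of stopping, which plays the role of the death term of [4]. The flux in a lane $\ell$ leaving $v$ solves
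$$
\partial_t\nu_\ell+c\,\partial_x\nu_\ell=0,\qquad
\nu_\ell(t,0)=f(v)\sigma(t\mid v)\,p(v,\ell)+\sum_{\ell'}P(\ell',\ell)\,\nu_{\ell'}(t,w_{\ell'}),\tag{2}
$$
where $w_{\ell'}$ is the length of the street of $\ell'$. The *size* of the model is its number of lanes, that is, of equations.

The coefficients define a Markov chain on the lanes, required to stop almost surely, and hence a random walk $\widehat\gamma$ in $G$. We compare it with a trip $\gamma$ through a discrepancy $\Delta$. If the endpoints agree, $\widehat\gamma$ can be obtained by replacing subpaths of $\gamma$ with detours, and $\Delta$ is the least possible total length of these detours. Otherwise, $\Delta$ is the sum of the lengths of $\gamma$ and $\widehat\gamma$. The model is *$\varepsilon$-accurate* if $\gamma$ and $\widehat\gamma$ can be coupled, with the same origin, so that
$$
\mathbb P\big(\widehat\gamma\text{ stops at }d\text{ and }\Delta\le\varepsilon\,T(o,d)\big)\ge1-\varepsilon,
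\qquad \mathbb E\Delta\le\varepsilon\sqrt n.\tag{3}
$$

This controls the attendance functions for all schedules at once. Let $\nu_e$ be the true flux on an oriented street $e$, and let $\widehat\nu_e$ be the sum of the fluxes of its lanes. Suppose that each function $\sigma(\cdot\mid o)$ has total variation at most $\|\sigma\|$. Then
$$
\sum_e\sup_x\int|\nu_e-\widehat\nu_e|(t,x)\,dt\le\varepsilon\sqrt n\,\Big(2+\frac{C\sqrt n\,\|\sigma\|}{c}\Big).\tag{4}
$$
Indeed, at most $2\Delta$ street passages are not shared by the two walks, and each of the at most $C\sqrt n$ shared passages is delayed by at most $\Delta/c$. For comparison, the total flux of citywide trips is of order $\sqrt n$. The quantity $\sqrt n\|\sigma\|/c$ is the time needed to cross the city divided by the time scale of the schedule. No regularity with respect to the origin is required.

### 2.2 Main results

**Theorem 1.** *Let $G$ be a plane graph satisfying (1), let $f,g$ be fixed probability measures on $V$, and let $0<\varepsilon<1/2$.*

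*(a) For all lengths in $[1,2]$ with unique geodesics, there is an $\varepsilon$-accurate junction model of size at most*
$$n^{3/2}\,(C\varepsilon^{-1}\log n)^C.$$

*(b) Suppose that the lengths are independent, with densities on $[1,2]$ bounded by $\phi$. With probability at least $1-\varepsilon$, there is an $\varepsilon$-accurate junction model of size at most*
$$\phi\, n\,(C\varepsilon^{-1}\log n)^C,$$
*with at most $\phi^2n\,(C\varepsilon^{-1}\log n)^C$ nonzero coefficients.*

The lengths in (b) need not be identically distributed. For uniform $f$ and $g$, most vertices need an outgoing lane, so (b) is optimal up to logarithms when $\phi$ and $\varepsilon$ are fixed. The next theorem shows the same for (a).

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all large $L$, the square grid with $n=L^2$ vertices admits lengths in $[1,1+1/L]$, with unique geodesics, for which every $c_0$-accurate junction model for uniform $f$ and $g$ has size at least $c_0n^{3/2}$.*

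### 2.3 Guiding example: definition

Take $V=\{1,\dots,L\}^2$, and let $u_k$ be the fractional part of $k(\sqrt5-1)/2$. Horizontal streets have length $1$. The street from $(x,y)$ to $(x,y+1)$ has length
$$1+\frac{u_{x+y}}{2L}.\tag{5}$$
We add to the lengths any perturbations in $[0,L^{-3}/25]$ that make geodesics unique.

A geodesic heading northeast is monotone, since any other path uses at least two more streets. It has a prescribed number of northward steps, and takes them on the diagonals $x+y=k$ with the smallest $u_k$. The perturbations do not affect this, because the numbers $u_k$, $k\le2L$, are at least $1/(6L)$ apart. Each such route therefore has a threshold $\tau$, and goes north exactly when $u_k<\tau$. These routes are the consistent digital line segments of [8].

A traveler has to remember $\tau$ with precision $1/L$, which will give Theorem 2. If we add independent uniform noise of amplitude $1/\log n$ to (5), Theorem 1(b) applies instead, and the size becomes nearly linear.

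## 3 Corridors and classes of origins

For $o,d,v\in V$, define
$$
\mathcal D(o,v)=\{d':v\in\gamma(o,d')\},\qquad \mathcal O(v,d)=\{o':v\in\gamma(o',d)\}.
$$
As $v$ moves along $\gamma(o,d)$, the first set decreases and the second increases. A traveler from $o$ who is seen at $v$ has a destination with law $g(\cdot\mid\mathcal D(o,v))$. The memory of a junction model must describe this set. On a tree, the set depends only on the street by which $v$ was reached, so one lane per oriented street gives an exact model.

### 3.1 The corridor inequality

The product $f(\mathcal O(v,d))\,g(\mathcal D(o,v))$ measures how widely the passage of a trip through $v$ is shared. In the guiding example, it is of order $L^{-2}$ in the middle of a northeast route. Noise improves this by one power of $L$, up to logarithms.

**Proposition 3.** *Fix probability measures $f,g$, a ball $B$ of radius $r\ge1$, and $0<\eta<1/2$. Consider the inequality*
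$$
\sum_{o,d}f(o)g(d)\,\#\Big\{v\in B\cap\gamma(o,d):\ f(\mathcal O(v,d))\,g(\mathcal D(o,v))<\frac1M\Big\}\le\eta r.\tag{6}
$$
*(a) It holds for all lengths with $M=(2\kappa r/\eta)^2$.*

*(b) For the random lengths of Theorem 1(b), it holds in expectation with $M=\phi\,r\,(C\eta^{-1}\log n)^C$.*

Part (b) rests on a deterministic bound. Fix a ball $R$ of radius $3r$, numbers $10\le s\le r\le n$ and $0<\delta\le1$, origins $o_1,\dots,o_N$, and destinations $d_1,\dots,d_{N'}$. Put $\gamma_{ij}=\gamma(o_i,d_j)$. We call $(i,j)$ *private* if $\gamma_{ij}$ has a subpath contained in $R$, from $a_{ij}$ to $b_{ij}$ and of length at least $100s$, such that:

- **(P1)** the subpath meets no $\gamma_{ij'}$ with $j'\ne j$, and no $\gamma_{i'j}$ with $i'\ne i$;
- **(P2)** every walk from $o_i$ to $d_j$ of length less than $T(o_i,d_j)+\delta$ visits $a_{ij}$ and $b_{ij}$.

**Lemma 4.** *The number of private pairs is at most*
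$$
C\Big(\frac rs\Big)^4(\log n)^2\Big(\frac r\delta+\min(N,N')\sqrt{\frac r\delta}\Big).
$$

The origins and destinations may lie anywhere in $G$. In particular, they need not be ordered along a face.

### 3.2 Merging origins

The second ingredient says that the sets $\mathcal D(o,v)$ take few essentially different values.

**Lemma 5.** *Let $v\in V$, $U\subset V$, $\beta>0$ and $0<\eta<1/2$. The origins $o$ with $g(\mathcal D(o,v)\cap U)\le\beta$ can be divided into at most*
$$C(\eta^{-1}\log n)^3\,\big(1+g(U)/\beta\big)$$
*classes so that, within a class, any two sets $\mathcal D(o,v)\cap U$ have a symmetric difference of $g$-mass at most $\eta\beta$.*

## 4 Construction of the junction model

We prove both parts of Theorem 1 together. Put
$$\Lambda=\lceil C_1\log n\rceil,\qquad H=\lceil C_2\Lambda^3/\varepsilon^2\rceil,\qquad\eta=(\varepsilon/\Lambda)^{C_3},$$
where the constants are chosen large in this order. The letter $\Pi$ denotes any quantity bounded by $(C\varepsilon^{-1}\log n)^C$.

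### 4.1 Checkpoints

Let $k_*$ be the least integer with $2^{k_*}\ge2\operatorname{diam}G+1$. As in a skip list [16], give the vertices independent levels $\lambda(v)\in\{0,\dots,k_*\}$ with $\mathbb P(\lambda(v)\ge k)=2^{-k}$. By Chernoff's bound, with probability at least $9/10$ the following hold for all $k\le k_*$:

- **(L1)** every geodesic with $2^k\Lambda$ vertices contains a vertex of level at least $k$;
- **(L2)** every geodesic or ball with $q$ vertices contains at most $\Lambda(1+2^{-k}q)$ vertices of level at least $k$.

The *checkpoints* of a trip start at $v_0=o$. If $v_j=d$, the trip stops. Otherwise, let $k_j$ be the smaller of $\lfloor j/H\rfloor$ and the highest level on $\gamma(v_j,d)\setminus\{v_j\}$. Then $v_{j+1}$ is the first vertex after $v_j$ of level at least $k_j$. It depends only on $(j,v_j,d)$.

For $j\ge1$, the *scale* of the checkpoint $v_j$ is
$$k_{j-1}=\min\big(\lfloor (j-1)/H\rfloor,\lambda(v_j)\big).$$
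The checkpoint is *rising* if $\lambda(v_j)\ge\lfloor(j-1)/H\rfloor$, and *falling* otherwise. Its scale and its kind depend only on $(j,v_j)$. All checkpoints after a falling one are falling. Put $r_k=2^{k+1}H\Lambda$. Under (L1) and (L2), we have four properties.

1. The step from $v_j$ to $v_{j+1}$ has at most $2^{k_j}\Lambda$ streets, and exactly one if $k_j=0$. Also $k_j\le k_{j-1}+1$.
2. A checkpoint of scale $k$ is within graph distance $r_k$ of $o$ if it is rising, by summing the previous steps. If it is falling, the rest of the route has no level above $k$, hence at most $2^{k+1}\Lambda\le r_k$ vertices.
3. There are at most $j_*=(k_*+1)(H+3\Lambda^2)$ steps. Indeed, each scale has at most $H$ rising checkpoints and, by property 2 and (L2), at most $3\Lambda^2$ falling ones.
4. If $k_j\ge1$, the route contains $H$ earlier checkpoints of scale $k_j-1$. By (L2), $2^{k_j}\le C\Lambda\,T(o,d)/H$.

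For a checkpoint $v_j=v$ of scale $k$, let $Q=V$ if it is rising. If it is falling, let $Q$ be the set of $d$ such that $\gamma(v,d)$ has no level above $k$. The destinations that produce the same sequence $o,v_1,\dots,v_j$ are exactly those of
$$A_o=\mathcal D(o,v)\cap Q.\tag{7}$$
Indeed, the rising steps are determined by $\gamma(o,v)$. The falling steps require in addition that no higher level occurs later, and the last of them imposes the strongest such condition. Given the origin and the checkpoints so far, $d$ therefore has law $\pi_o=g(\cdot\mid A_o)$.

### 4.2 States

For each $k$, fix an $r_k$-net of $V$ and assign every vertex to a net point $x$ within graph distance $r_k$. To a checkpoint $v$ of scale $k$ assigned to $x$, associate the measures
$$
(f',g')=\begin{cases}(f\mathbf 1_{B(x,2r_k)},\ g)&\text{if it is rising},\\ (f,\ g\mathbf 1_{B(x,2r_k)})&\text{if it is falling}.\end{cases}
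$$
By property 2, the restriction removes no trip having this checkpoint, and $g'=g$ on $Q$. Let $\mu$ be the total mass of $f'\otimes g'$, and let $\mu_v$ be the mass of the pairs with $v\in\gamma(o,d)$. For fixed $k$, the sum of $\mu$ over the net points is at most $C$. A geodesic has at most $5r_k$ vertices in $B(x,r_k)$, so $\sum_v\mu_v\le5r_k\mu$ over the vertices assigned to $x$.

Let $M_k$ be the value given by Proposition 3 for $r_k$ and $\eta$. Call the checkpoint *good* if
$$
f'(\mathcal O(v,d))\,g(A_o)\ge\frac{\eta\mu}{M_k}\qquad\text{and}\qquad g(A_o)\ge\frac\eta n.\tag{8}
$$
At a bad checkpoint, at least one of the following holds:
$$
f'(\mathcal O(v,d))\,g'(\mathcal D(o,v))<\mu/M_k,\qquad g(A_o)<\eta\, g'(\mathcal D(o,v)),\qquad g(d)<\eta/n.
$$
Let $\theta_v$ be the $f'\otimes g'$-mass of the trips through $v$ that satisfy the first inequality. Since $d\in A_o$, the second has mass at most $\eta\mu_v$. The third has probability at most $\eta$ in total. The probability that a trip has a bad checkpoint is thus at most
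$$
\eta+\sum_k\ \sum_{\text{rising, falling}}\ \sum_v\mathbf 1_{\{\lambda(v)\ge k\}}\,(\theta_v+\eta\mu_v).\tag{9}
$$

The numbers $\theta_v$ and $\mu_v$ do not depend on the levels. By Proposition 3, applied to the normalized measures, the expectation of (9) is at most $C\eta H\Lambda^2$. In case (b), this expectation is also over the lengths. By Markov's inequality, we can fix levels satisfying (L1) and (L2) for which (9) is at most
$$\xi=C\eta H\Lambda^2/\varepsilon.$$
This is possible for all lengths in case (a), and with probability at least $1-\varepsilon$ in case (b).

For each $(j,v)$ with $j\ge1$ that occurs with positive probability, we now divide the origins into classes. Those with $g(A_o)<\eta/n$ form one class. The others are first grouped by the power of two $\beta$ such that $\beta/2<g(A_o)\le\beta$. Each group is then divided by Lemma 5, with
$$
U=\Big\{d\in Q:\ f'(\mathcal O(v,d))\ge\frac{\eta\mu}{\beta M_k}\Big\}.
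$$
Since $\sum_dg'(d)f'(\mathcal O(v,d))=\mu_v$, we have $g(U)/\beta\le M_k\mu_v/(\eta\mu)$. There are therefore at most $\Pi(1+M_k\mu_v/\mu)$ classes.

The *state* of a trip is $Z_j=(j,v_j,\text{class of }o)$, with $Z_0=(0,o)$. By (L2), the ball $B(x,r_k)$ contains at most $\Pi2^k$ vertices of level at least $k$, and any geodesic visits at most $\Pi$ of them. The sum of $\mu_v/\mu$ over these vertices is thus at most $\Pi$. Consequently,
$$
\text{at most }\Pi M_k\text{ states of scale }k\text{ are assigned to each net point.}\tag{10}
$$

The state predicts the destination almost as well as the origin does. For two origins in one class given by Lemma 5, the total variation distance satisfies
$$
d_{TV}(\pi_o,\pi_{o'})\le\frac{g(A_o\triangle A_{o'})}{\max(g(A_o),g(A_{o'}))}\le2\eta+\pi_o(U^c)+\pi_{o'}(U^c).
$$
If $d\notin U$, or if $g(A_o)<\eta/n$, the checkpoint is bad. Averaging over two origins that are conditionally independent given $Z_j$ yields
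$$
e_j:=\mathbb E\big[d_{TV}\big(\pi_o,\ \mathrm{Law}(d\mid Z_j)\big)\,;\ v_j\text{ exists}\big]\le2\eta+2\xi.\tag{11}
$$

### 4.3 Removing the memory

Let $\widehat Z$ be the Markov chain with the same initial law as $Z$ and with transitions $\mathbb P(Z_{j+1}=z'\mid Z_j=z)$, stopping included. We couple it with a true trip $(o^0,d^0)$, starting from $\widehat Z_0=(0,o^0)$.

Let $\mathcal F_j$ be generated by $o^0,\dots,o^j$ and $\widehat Z_0,\dots,\widehat Z_j$. Suppose that, given $\mathcal F_j$, the variable $d^j$ has the law $\pi_{o^j}$ of the current checkpoint, where $\pi_{o^0}=g$ for $j=0$. Draw $d^{j+1}$ with law $\mathrm{Law}(d\mid Z_j=\widehat Z_j)$, maximally coupled with $d^j$ given $\mathcal F_j$. Then draw $o^{j+1}$ from the law of $o$ given $Z_j=\widehat Z_j$ and $d=d^{j+1}$. Let $\widehat Z_{j+1}$ be the next state of the trip $(o^{j+1},d^{j+1})$, or stop if this trip stops.

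Given $\mathcal F_j$, the new pair has the law of $(o,d)$ given $Z_j=\widehat Z_j$. Hence $\widehat Z$ is the required Markov chain, the hypothesis on $d^j$ propagates by (7), and $(o^j,\widehat Z_j)$ has the law of $(o,Z_j)$. By (11), the probability that the destination ever changes is at most
$$\sum_je_j\le 2j_*(\eta+\xi)\le\frac{\varepsilon}{Cj_*},\tag{12}$$
for any prescribed $C$ once $C_3$ is large. If the destination never changes, the chain visits exactly the checkpoints of the true trip and stops at $d^0$.

For each state, select a most likely value of the next checkpoint, counting stopping as a value. Call a step *unlikely* if it takes another value. Consecutive states have the same joint law under $Z$ and $\widehat Z$, so the expected number of unlikely steps is the same for both.

By (11), the probability that step $j$ is unlikely exceeds by at most $e_j$ the error probability of the best prediction based on $(o,v_1,\dots,v_j)$. This error probability is at most the conditional entropy of the step, in bits. The entropies add up to at most the entropy of $d$. Therefore
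$$\mathbb E\,\#\{\text{unlikely steps}\}\le\log_2n+1\le\Lambda.\tag{13}$$

### 4.4 Lanes and coefficients

A *track* is a sequence of lanes along a geodesic, joined by coefficients equal to $1$. A track of length zero is replaced by a round trip along one street. The *hubs* of scale $k$ are the points of a fixed $2^k\Lambda$-net of $V$.

Every state $z$ at $v$ receives one lane on each street leaving $v$. If $z$ is not an initial state and has scale $k$, it also receives:

- a direct track to its most likely next checkpoint, if there is one;
- for each $k'\le k+1$, an outward track to a hub of scale $k'$ within graph distance $2^{k'}\Lambda$;
- an inward track from each hub of scale $k$ within graph distance $2^{k+1}\Lambda$.

This takes at most $C\Lambda2^k$ lanes.

A transition from $z$ to a state $z'$ of scale $0$ uses a single lane. Any other transition uses the direct track, unless it is unlikely. In that case it uses the outward track of the scale of $z'$, followed by an inward track of $z'$.

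To implement this, the traveler first draws which lane or track to leave by. At its end, $z'$ is drawn from its conditional law given $z$ and this choice. On reaching the vertex of $z'$, the traveler stops or draws the next departure. Each draw depends only on the current lane, so this is a junction model.

**Accuracy.** Suppose that the destination never changes. Detours then occur only at unlikely steps of positive scale, and by property 4 each has length at most $C\Lambda^2T(o,d)/H$. By (13), there are more than $2\Lambda/\varepsilon$ unlikely steps with probability at most $\varepsilon/2$. The choice of $H$ and (12) give the first condition in (3). This case also contributes at most $C\Lambda^3\sqrt n/H\le\varepsilon\sqrt n/2$ to $\mathbb E\Delta$. If the destination changes, then $\Delta\le Cj_*\sqrt n$, and (12) bounds the contribution by $\varepsilon\sqrt n/2$.

**Size.** Since $4^{k_*}\le Cn$, the $r_k$-net has at most $Cn4^{-k}$ points. By (10), the number of lanes is at most
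$$Cn+\Pi\,n\sum_{k\le k_*}2^{-k}M_k.$$
In case (a), $M_k\le\Pi4^k$, which gives $\Pi n^{3/2}$. In case (b), $M_k\le\Pi\phi2^k$, which gives $\Pi\phi n$.

In case (b), property 1 and (10) also show that a state of scale $k$ has at most $\Pi\phi2^k$ successors, and an initial state at most $\Pi\phi$. There are thus at most $\Pi\phi^2n$ transitions. Each transition and each lane accounts for at most $\Pi$ coefficients. This proves Theorem 1. ∎

### 4.5 Guiding example: lower bound

We prove Theorem 2 with the lengths of Subsection 2.3. We use a second standard property of the golden ratio: any $q$ consecutive terms of $(u_k)$ meet every subinterval of $[0,1]$ of length $C/q$.

Let $A$ and $A'$ be the southwest and northeast corner squares of side $\lfloor L/10\rfloor$. The event $(o,d)\in A\times A'$ has probability at least an absolute constant $p_0>0$. Call $v=(x,y)$ *central* if $L/2\le x+y\le3L/2$, and put
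$$\mathcal M_v=\{(o,d)\in A\times A':v\in\gamma(o,d)\}.$$

Given $o\in A$ and a central $v$, the route $\gamma(o,v)$ crosses at least $L/4$ diagonals. It therefore confines the threshold $\tau$ to an interval of length $C/L$. This interval contains a bounded number of the $u_k$, $k\le2L$, so the route has a bounded number of continuations. Hence each origin appears in at most $b=CL$ pairs of $\mathcal M_v$. The same holds for each destination.

Consider an $\varepsilon$-accurate model with $\varepsilon\le\min(p_0/2,1/10)$. With probability at least $p_0/2$, the event in (3) occurs and $(o,d)\in A\times A'$. Call this a success. In that case $\widehat\gamma$ has at most $5L$ streets and visits at least $L/2$ central vertices of $\gamma$.

For a lane $\ell$ ending at a central vertex $v$, let $q_\ell(o,d)$ be the probability of a success with endpoints $(o,d)$ in which $\ell$ is used. Then
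$$\sum_\ell\sum_{(o,d)\in\mathcal M_v}q_\ell(o,d)\ge p_0L/4.\tag{14}$$
Let $\alpha_\ell(o)$ be the probability of starting at $o$ and using $\ell$ within $5L$ steps, and let $|\alpha_\ell|$ be its sum over $o$. Then $\sum_\ell|\alpha_\ell|\le5L$. Let $\beta_\ell(d)$ be the probability of stopping at $d$ when starting from $\ell$. The strong Markov property gives
$$q_\ell(o,d)\le\min\big(\alpha_\ell(o)\beta_\ell(d),\ L^{-4}\big).$$

Put $\zeta=p_0/40$. The origins with $\alpha_\ell(o)\le\zeta|\alpha_\ell|/b$ contribute at most $\zeta|\alpha_\ell|$ to the inner sum in (14). There are at most $b/\zeta$ other origins, and they contribute at most $b^2/(\zeta L^4)$. Hence
$$\frac{p_0L}4\le\frac{p_0L}8+\text{size}\cdot\frac{b^2}{\zeta L^4},$$
and the size is at least a constant times $L^3=n^{3/2}$. ∎

## Concluding remarks

On planar networks of quadratic growth, the one-dimensional equations of [4] can be coupled so as to reproduce shortest-path trips approximately. The cost is nearly linear when the lengths are noisy, and can be of order $n^{3/2}$ otherwise. The model of a journey type is built once from $f$, $g$ and the lengths. It then gives the attendance functions for any speed and any origin-dependent schedule, within the bound (4).

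The bounds are asymptotic, and the powers of $\log n$ have not been optimized. They concern the total number of lanes, so a particular street may carry many more than the average. Theorem 2 applies to models that reproduce trips in the sense of (3), and does not exclude smaller models that match only the fluxes. We do not know whether the detours or the logarithms can be removed from Theorem 1(b).

## References

[1] I. Abraham, A. Fiat, A. V. Goldberg and R. F. Werneck. Highway dimension, shortest paths, and provably efficient algorithms. *SODA*, 2010.

[2] E. Ackerman, B. Keszegh and D. Pálvölgyi. Coloring hypergraphs defined by stabbed pseudo-disks and ABAB-free hypergraphs. *SIAM J. Discrete Math.* 34, 2020.

[3] T. Akamatsu. Cyclic flows, Markov process and stochastic traffic assignment. *Transportation Research B* 30, 1996.

[4] R. Azaïs, A. Marion and F. Patout. Macroscopic activity-based modeling of urban active mobility. arXiv:2605.13742, 2026.

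[5] M. Balázs, S. Bhattacharjee, K. Das and D. Harper. Road layout in the KPZ class. Preprint, 2024.

[6] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.

[7] S. Cabello, E. W. Chambers and J. Erickson. Multiple-source shortest paths in embedded graphs. *SIAM J. Comput.* 42, 2013.

[8] T. Christ, D. Pálvölgyi and M. Stojaković. Consistent digital line segments. *Discrete Comput. Geom.* 47, 2012.

[9] G. M. Coclite, M. Garavello and B. Piccoli. Traffic flow on a road network. *SIAM J. Math. Anal.* 36, 2005.

[10] B. Dembin, D. Elboim and R. Peled. Coalescence of geodesics and the BKS midpoint problem in planar first-passage percolation. *Geom. Funct. Anal.* 34, 2024.

[11] M. Garavello and B. Piccoli. Source-destination flow on a road network. *Commun. Math. Sci.* 3, 2005.

[12] P. N. Klein. Multiple-source shortest paths in planar graphs. *SODA*, 2005.

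[13] D. Marx and M. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. *ESA*, 2015.

[14] K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.

[15] OpenAI. No bigeodesics in planar first-passage percolation. Preprint, github.com/openai/math, 2026.

[16] W. Pugh. Skip lists: a probabilistic alternative to balanced trees. *Commun. ACM* 33, 1990.

[17] J. Sankaranarayanan, H. Samet and H. Alborzi. Path oracles for spatial networks. *Proc. VLDB Endow.* 2, 2009.

[18] J. Scott. Quasi-commuting families of quantum minors. *J. Algebra* 290, 2005.

[19] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

## A Counting private pairs

We prove Lemma 4. Reversing all trips if necessary, assume that $N\le N'$. We also assume that a private pair exists, and fix one subpath for each private pair.

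### A.1 Reduction to a single section

We use a Voronoi decomposition in the spirit of [13]. Let $X$ be an $(s/2)$-net of $R$, so that $|X|\le C(r/s)^2$. Assign each vertex of $G$ to its nearest point of $X$ for the distance $T$, breaking ties by a fixed order. Each cell is spanned by the tree of geodesics to its center. Vertices of $R$ are within distance $s$ of their centers.

In each private subpath, choose a *middle part* of length between $5s$ and $6s$, at distance at least $40s$ from both ends. It meets at least three cells, since otherwise its endpoints would be at distance at most $4s+2$.

Contract the trees, and keep only the streets of $R$ that join different cells. This gives a connected loopless plane multigraph on $X$. Group its edges into *bundles*, which are maximal sequences of parallel edges in which consecutive edges bound a face of degree two. Euler's formula gives at most $3|X|$ bundles.

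If a bundle has several edges, its two extreme edges and the tree paths between their ends form a cycle of $G$. One side of this cycle contains the other edges of the bundle and no vertex of a third cell. The cycle consists of two streets and at most four geodesics of length at most $s$, which we call *sections*. The ends of the sections, and of the extreme edges of all bundles, are called *corners*.

There are at most $18|X|$ corners, and by (P1) each lies on at most $N$ private subpaths. We set these pairs aside. Any other middle part contains a non-extreme edge of some bundle and a vertex of a third cell. It therefore passes from one side of the corresponding cycle to the other. As it avoids the corners, it meets the interior of a section, arriving on one side and leaving on the other.

Classify the remaining pairs by this section $S$, the direction of crossing, and the cell of $b_{ij}$. There are at most $24|X|^2$ types. It suffices to bound the number of pairs of one type by
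$$C(\log n)^2\big(s/\delta+N\sqrt{s/\delta}\big).\tag{15}$$

### A.2 Routes crossing a section

Order the vertices of $S$ so that the routes of the chosen type cross it from left to right. The *exit* $m_{ij}$ of such a pair is the last vertex of $\gamma_{ij}$ on $S$, and its *tail* is $\gamma(m_{ij},d_j)$. For all $z\in S$,
$$T(o_i,a_{ij})+30s\le T(o_i,z)\le T(o_i,b_{ij})-30s.\tag{16}$$
A geodesic from $o_i$ that meets this tail must contain $m_{ij}$. By (P1),
$$\text{the tail of }(i,j)\text{ meets no }\gamma_{ij'}\text{ with }j'\ne j.\tag{17}$$
In particular, the exits of row $i$ are distinct. The *span* of row $i$ is the part of $S$ between its first and last exits.

We use the following consequence of the Jordan curve theorem.

**(J)** Let $m<m'$ be interior vertices of $S$. Suppose that a path joins them, leaves both to the right, and has no other vertex in $S[m,m']$. Together with $S[m,m']$, it forms a cycle. Streets leaving to the right strictly between $m$ and $m'$ lie on one side of the cycle, called the inside. Streets on the left of $S[m,m']$, and the two streets of $S$ that prolong it, lie outside.

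**Step 1. A geodesic from $o_i$ to the span of row $i$ first reaches $S$ from the left.**

Let $m,m'$ be the ends of the span, and let $y$ be the first vertex of the geodesic on $S$. From $y$ on, the geodesic follows $S$. If $y$ is not strictly between $m$ and $m'$, the geodesic contains one of them. It then begins like the corresponding private route, and the claim follows.

Otherwise, let $b,b'$ be the vertices $b_{ij}$ of the two extreme pairs. They lie in $R$ and in the same cell, so $T(b,b')\le2s$. By (16), $\gamma(b,b')$ avoids $S$ and every geodesic from $o_i$ to $S$. The union of $\gamma(b,b')$ and the two tails thus contains a path as in (J).

No geodesic from $o_i$ to $S$ meets the resulting cycle before reaching $S$. The geodesic to $m$ reaches the cycle from outside, so $o_i$ is outside. Hence $y$ cannot be reached from the right.

**Step 2. Differences of distances are monotone on most intervals.**

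This is the classical non-crossing argument behind [7, 12]. For two rows $i,i'$, write $o=o_i$, $o'=o_{i'}$ and
$$\psi=T(o',\cdot)-T(o,\cdot).$$
The function $\psi$ is nonincreasing along geodesics from $o$, and nondecreasing along geodesics from $o'$.

Suppose that four vertices common to both spans have values alternately above and below some $t$. The geodesics from $o$ to the two high vertices lie in $\{\psi>t\}$, and those from $o'$ to the two low vertices lie in $\{\psi<t\}$. By Step 1, none of them uses a street on the right of $S$. Joining the four vertices to a new point just to the right of $S$ then produces two cycles that cross exactly once, which is impossible.

If $\psi$ is not monotone on an interval, there are $x<y<z$ in it with $\psi(y)$ strictly above both $\psi(x)$ and $\psi(z)$, or strictly below both. Two such peaks in disjoint intervals give the forbidden alternation, with $t$ just below the lower peak. The same applies to two valleys. Thus, in any family of disjoint intervals contained in both spans, $\psi$ fails to be monotone on at most two.

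**Step 3. Interleaved rows have different distance functions.**

Let $W$ be an interval of $S$ divided into two halves, each containing at least two exits of row $i$ and two exits of row $i'$. We claim that
$$\max_W\psi-\min_W\psi\ge\delta.\tag{18}$$
Suppose not. By symmetry, assume that the last exit of the two rows in the first half is $m=m_{ij}$.

*The tail of $(i,j)$ meets at most one tail of row $i'$ starting in $W$.* Suppose that it meets the tail of $(i',j_1)$ at $z_1$, and later that of $(i',j_2)$ at $z_2$. Then
$$\psi(m)\ge\psi(z_1)\ge\psi(z_2)\ge\psi(m_{i'j_2})>\psi(m)-\delta.$$
The walk formed by $\gamma(o',z_1)$, $\gamma(z_1,z_2)$ and $\gamma(z_2,d_{j_2})$ has length
$$T(o',d_{j_2})+\psi(z_1)-\psi(z_2)<T(o',d_{j_2})+\delta.$$
Its first part avoids $a_{i'j_2}$ by (P1). On the other two parts, the distance from $o'$ exceeds $T(o',z_1)-\delta$, so they avoid it by (16). This contradicts (P2).

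We may therefore choose exits $m'=m_{i'j'}$ and $m''=m_{i'j''}$ in $W$, with $m'<m<m''$, whose tails avoid that of $(i,j)$. In particular, $j\notin\{j',j''\}$.

*The route $\gamma_{i'j}$ avoids $W$, $\gamma_{ij'}$ and $\gamma_{ij''}$.* Let $z$ belong to one of these three sets. Then $\psi(z)>\psi(m)-\delta$. This is clear on $W$, and on $\gamma_{ij'}$ it follows from $\psi(z)\ge\psi(d_{j'})\ge\psi(m')$. The case of $\gamma_{ij''}$ is the same. Moreover, $\gamma(o,z)$ avoids $b_{ij}$, by (16) or (P1). If $z$ were on $\gamma_{i'j}$, the walk formed by $\gamma(o,z)$ and $\gamma(z,d_j)$ would avoid $b_{ij}$ and have length
$$T(o,d_j)+\psi(d_j)-\psi(z)\le T(o,d_j)+\psi(m)-\psi(z)<T(o,d_j)+\delta.$$
This contradicts (P2).

Exchanging the two rows shows likewise that $\gamma_{ij'}$ and $\gamma_{ij''}$ avoid $W$. These two routes and the tails at $m'$ and $m''$ therefore contain a path as in (J). Let $\Gamma$ be the resulting cycle.

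*The vertex $d_j$ is inside $\Gamma$.* Its tail starts inside, never returns to $S$, and avoids the two chosen tails. It avoids $\gamma_{ij'}$ and $\gamma_{ij''}$ by (17).

*The vertex $o'$ is outside $\Gamma$.* Suppose that $\psi(m')\le\psi(m'')$, the other case being symmetric. Since $m'\notin\gamma_{ij'}$ and geodesics are unique, we have $\psi(d_{j'})>\psi(m')$. Likewise, $\psi(d_{j''})>\psi(m'')$. Hence $\psi>\psi(m')$ on $\gamma_{ij'}\cup\gamma_{ij''}$, whereas $\psi\le\psi(m')$ on $\gamma(o',m')$. By (17), $\gamma(o',m')$ meets the two tails only at $m'$. It therefore first meets $\Gamma$ on $S[m',m'']$, coming from the left or along $S$, that is, from outside.

The route $\gamma_{i'j}$ from $o'$ to $d_j$ must thus meet $\Gamma$. But it avoids $W$, $\gamma_{ij'}$ and $\gamma_{ij''}$, and it avoids the two tails by (17). This contradiction proves (18).

### A.3 Summation over dyadic intervals

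Number the vertices of $S$ consecutively within $\{1,\dots,2^h\}$, where $2^h\le4s$. Call row $i$ *active* in a dyadic interval $W$ if $W$ lies in its span and each half of $W$ contains at least two of its exits. Let $q_i$ be the number of such intervals.

The dyadic intervals containing at least two exits of row $i$ form a binary tree with at most $h$ generations. If an interval has two children in this tree, then the row is active in it, or it contains an end of the span. The tree thus has at most $q_i+2h+1$ leaves. Each of its intervals contains at most two exits that belong to none of its children. Therefore
$$\#\{\text{exits of row }i\}\le2h\,(q_i+2h+1).\tag{19}$$

Fix an interval $W$ with $2^k$ vertices and $n_W$ active rows. The increment of $T(o_i,\cdot)$ between the ends of $W$ lies in $[-2^{k+1},2^{k+1}]$. Cover this range with $b\le5\cdot2^k/\delta$ half-open bins of length $\delta$. By (18), if two active rows fall in the same bin, their function $\psi$ is not monotone on $W$.

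Let $x_W$ be the number of such pairs of rows. By convexity, $2x_W\ge n_W^2/b-n_W$, so
$$n_W\le b+\sqrt{2b\,x_W}.$$
Among the intervals with $2^k$ vertices, Step 2 gives $\sum_Wx_W\le N^2$, and $\sum_Wb\le20s/\delta$. The Cauchy–Schwarz inequality yields
$$\sum_Wn_W\le20s/\delta+N\sqrt{40s/\delta}.$$
Summing over $k\le h$ bounds $\sum_iq_i$, and (19) then gives (15). ∎

## B Proof of the corridor inequality

**Part (a).** For fixed $o$ and $v$, the trips through $v$ have $g$-mass $g(\mathcal D(o,v))$. The trips through $v$ with $g(\mathcal D(o,v))<M^{-1/2}$ therefore have total mass at most $M^{-1/2}$. The same holds for $\mathcal O$. The left side of (6) is thus at most $2\kappa r^2M^{-1/2}=\eta r$.

**Part (b).** We may assume that $r\le\operatorname{diam}G$ and, by part (a), that $M<(2\kappa r/\eta)^2$. Taking the constant in $M$ large, we may then assume that $r$ exceeds any prescribed power of $C\eta^{-1}\log n$. Also $\log M\le C\log n$.

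Let $R$ be the ball of radius $3r$ with the same center as $B$. Between its first and last visits to $B$, a geodesic has at most $4r$ streets and stays in $R$. Between its first and last visits to $R$, it has at most $12r$ streets. Put
$$\eta_1=\frac{\eta}{C\log n},\qquad \eta_2=\frac{\eta_1^2}{200},\qquad s=\frac{\eta_1r}{400},$$
with $C$ large.

**Step 1. Few streets are fragile.** We use the isolation argument of [6, 14]. Fix $o$ and $d$. Call a street of $\gamma(o,d)$ *fragile* if some walk from $o$ to $d$ avoiding it has length less than $T(o,d)+\delta$.

Given all lengths except $w_e$, there is a threshold $t$ such that, almost surely, $e\in\gamma(o,d)$ exactly when $w_e<t$, and $e$ is fragile exactly when $t-\delta<w_e<t$. Let $F_e$ be the distribution function of $w_e$, and call $e$ *low* if $F_e(w_e)\le p$. The conditional probability that $e$ is fragile and not low is at most
$$\phi\delta\,\mathbf 1_{\{F_e(t)>p\}}\le\frac{\phi\delta}p\,F_e(t).$$
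Here $F_e(t)$ is the conditional probability that $e\in\gamma(o,d)$. The expected number of such streets in $R$ is thus at most $12r\phi\delta/p$.

Streets are low independently with probability $p$. A ball of radius $p^{-1/2}$ contains at most $\kappa^2/p$ streets. By an exponential moment bound, the largest number of low streets in any such ball has expectation at most $C\log n$. The part of a geodesic in $R$ is covered by $C(1+r\sqrt p)$ of these balls. Choose
$$\sqrt p=\frac{\eta_2}{C\log n},\qquad\delta=\frac{p\,\eta_2}{24\phi}.$$
Since $r\sqrt p\ge1$, the expected number of fragile streets of $\gamma(o,d)$ in $R$ is at most $\eta_2r$.

**Step 2. Reduction to a subpath.** Let $\alpha=2^{-i}$ with $0\le i\le\lceil\log_2M\rceil$, and let $\beta=2/(\alpha M)$. Each vertex counted in (6) belongs, for one of these $C\log n$ choices, to
$$I=\{v\in\gamma(o,d):\ f(\mathcal O(v,d))\le\alpha,\ g(\mathcal D(o,v))\le\beta\}.$$
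By monotonicity, $I$ is a subpath. It suffices to prove $\mathbb E|I\cap B|\le\eta_1r$, where the expectation is over the lengths and the trip.

Call $(o,d)$ *thin* if $I$ has a subpath contained in $R$, of length at least $100s$, whose first and last streets are not fragile. This holds if $|I\cap B|>\eta_1r/2$ and at most $\eta_1r/8$ streets of $\gamma(o,d)$ in $R$ are fragile. By Step 1 and Markov's inequality,
$$\mathbb E|I\cap B|\le\frac{\eta_1r}2+5r\Big(\frac{8\eta_2}{\eta_1}+\mathbb P(\text{thin})\Big).\tag{20}$$

**Step 3. Sampling.** Fix the lengths, and let $q$ be the $f\otimes g$-mass of the thin pairs. Draw independently $N=\lceil1/(4\alpha)\rceil$ origins from $f$ and $N'=\lceil1/(4\beta)\rceil$ destinations from $g$. Then $NN'\ge M/32$.

Suppose that $(o_i,d_j)$ is thin, with a subpath from $a$ to $b$. Property (P2) holds. Another route from $o_i$ meets the subpath only if its destination lies in $\mathcal D(o_i,a)$, which has mass at most $\beta$. Another route to $d_j$ meets it only if its origin lies in $\mathcal O(b,d_j)$, which has mass at most $\alpha$. Hence (P1) holds with conditional probability at least $1/2$.

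The expected number of private pairs is therefore at least $qNN'/2$, and Lemma 4 gives
$$q\le C\eta_1^{-4}(\log n)^2\Big(\frac r{\delta M}+\sqrt{\frac r{\delta M}}\Big).$$
Since $1/\delta$ is at most $\phi$ times a fixed power of $C\eta^{-1}\log n$, the stated choice of $M$ gives $q\le\eta_1/20$. The right side of (20) is then less than $\eta_1r$. ∎

## C Classes of origins

We prove Lemma 5. Order $V$ by a depth-first traversal of the plane tree of geodesics from $v$, following the cyclic order at each vertex.

**Step 1. The sets $\mathcal D(o,v)$ do not alternate.** In the terminology of [2], we show that they form an ABAB-free family. Suppose that $d_1<d_2<d_3<d_4$, with
$$d_1,d_3\in\mathcal D(o,v)\setminus\mathcal D(o',v),\qquad d_2,d_4\in\mathcal D(o',v)\setminus\mathcal D(o,v).$$
Let $\psi$ be $T(o',\cdot)-T(o,\cdot)$, shifted so that $\psi(v)=0$. Along $\gamma(v,d_1)$ and $\gamma(v,d_3)$, it is nonincreasing and ends negative. Along the other two branches, it is nondecreasing and ends positive.

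Let $e_i$ be the street on which branch $i$ leaves $\{\psi=0\}$. If $e_1=e_3$, the branch to $d_2$ would also use this street, which the signs exclude. Likewise, $e_2\ne e_4$. The four streets are thus distinct, and they leave the tree formed by the zero parts of the branches in the cyclic order $e_1,e_2,e_3,e_4$.

The far ends of $e_1$ and $e_3$ are connected in $\{\psi<0\}$, through the branches and the geodesics from $o'$ to $d_1$ and $d_3$. Those of $e_2$ and $e_4$ are connected in $\{\psi>0\}$, through $o$. Contracting the zero tree gives two cycles that cross exactly once, a contradiction.

**Step 2. Counting sets of equal size.** A non-alternating family of $i$-element subsets of an ordered set $Y$ has at most $i|Y|+1$ members. A sharper bound is known for such weakly separated families [18], and we include a short proof of this one.

Arrange the family in a binary decision tree by reading the elements of $Y$ in order. Suppose that the tree branches at the same element $x$ after two different prefixes $P,P'$ of equal size. Up to exchanging them, there are $y<y'$ with $y\in P\setminus P'$ and $y'\in P'\setminus P$.

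Take a member $A$ with prefix $P$ that contains $x$, and a member $A'$ with prefix $P'$ that omits $x$. As $|A|=|A'|$, some $y''>x$ lies in $A'\setminus A$. Then $y,y',x,y''$ alternate, a contradiction. Hence there is at most one branching for each element and each prefix size, which proves the bound.

**Step 3. Sampling.** We conclude with the standard sampling argument for packing numbers. Put $\tau=4\log n/(\eta\beta)$, and include each $d\in U$ in a set $Y$ independently with probability $1-e^{-\tau g(d)}$.

Two of the sets $\mathcal D(o,v)\cap U$ whose symmetric difference has mass more than $\eta\beta$ have the same trace on $Y$ with probability at most $n^{-4}$. By Chernoff's bound, a set of mass at most $\beta$ has a trace larger than $6\tau\beta$ with probability at most $n^{-4}$. By Markov's inequality, $|Y|\le2\tau g(U)$ with probability at least $1/2$.

Some $Y$ therefore distinguishes all such pairs and satisfies both size bounds. Classify the origins by their traces on $Y$. By Steps 1 and 2, the number of classes is at most
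$$(6\tau\beta+1)\big(12\tau^2\beta\,g(U)+1\big)\le C(\eta^{-1}\log n)^3\big(1+g(U)/\beta\big).\qquad ∎$$
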